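# Equivalence and Singularity of Infinite Noncolliding Brownian Motions with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinitely many noncolliding Brownian motions starting from the origin, and ask when a change of the drift coefficients is an absolutely continuous change of measure. The configurations of drift coefficients are assumed to have $o(L^{3/2})$ points in $[-L,L]$ and a convergent principal-value sum of reciprocals. For any two such configurations there is a deterministic critical time, before which the two laws are equivalent and after which they are mutually singular. If one configuration has a bounded number of points per unit interval, the critical time is $0$ or $\infty$, and an explicit $L^2$ criterion decides between the two cases. For the integer drifts, the criterion is square summability of the displacements. In contrast, for almost every sample of the sine or Poisson process, every positive finite critical time is realized by a suitable second configuration.

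## 1 Introduction

Let $\mathbb W_N=\{x\in\mathbb R^N:x_1<\dots<x_N\}$, $h_N(x)=\prod_{j<k}(x_k-x_j)$ and $p_t(x)=e^{-x^2/2t}/\sqrt{2\pi t}$. Biane, Bougerol and O'Connell [2] showed that $N$ Brownian motions with drift coefficients $\nu\in\mathbb W_N$, conditioned never to collide, have the transition density

$$e^{-t|\nu|^2/2}\,\frac{\det[e^{\nu_jy_k}]}{\det[e^{\nu_jx_k}]}\,\det[p_t(y_j-x_k)].\tag{1.1}$$

This extends by continuity to coinciding drifts and to $x=0$. Write $\mathbb P_\nu$ for the law of $\Xi(t)=\sum_j\delta_{X_j(t)}$ when all particles start from the origin, and put $\mathcal F_T=\sigma(\Xi(t):0<t\le T)$. By (1.1),

$$\frac{d\mathbb P_{\nu'}}{d\mathbb P_\nu}\bigg|_{\mathcal F_T}=e^{-T(|\nu'|^2-|\nu|^2)/2}\,\frac{h_N(\nu)\det[e^{\nu'_jX_k(T)}]}{h_N(\nu')\det[e^{\nu_jX_k(T)}]}.\tag{1.2}$$

So no observation of finite duration can decide with certainty between two drift vectors of length $N$.

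Identify $\nu$ with $\sum_j\delta_{\nu_j}$, and let $\mathbb P^\nu$ be the law of the noncolliding Brownian motion without drift starting from $\nu$. This is Dyson's model with $\beta=2$ [8]. Katori [10, Theorem 2.1] proved the *reciprocal time relation*

$$\Big(\tfrac1t\circ\Xi(t),\ t>0,\ \mathbb P_\nu\Big)\overset{\rm(law)}=\Big(\Xi\big(\tfrac1t\big),\ t>0,\ \mathbb P^\nu\Big),\tag{1.3}$$

where $c\,\circ$ denotes dilatation by $c$. He used it to construct $\mathbb P_\nu$ for infinite configurations such as $\nu_{\mathbb Z}=\sum_{j\in\mathbb Z}\delta_j$. For these, (1.2) has no evident meaning, and we ask:

> Which changes of the drift coefficients of the infinite system can be detected with certainty, and how long must one wait?

By (1.3), this also asks what the infinite Dyson model remembers of its initial configuration. For independent labeled particles, Kakutani's theorem [9] gives equivalence at all times if $\sum_j(\nu_j-\nu_j')^2<\infty$, and singularity at all times otherwise. For the noncolliding system, with drifts satisfying the conditions (2.1) below, we prove the following.

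1. There is a deterministic time $T_c\in[0,\infty]$ with equivalence before $T_c$ and singularity after it (Theorem 2.2).
2. If $\nu$ has a bounded number of points per unit interval, then $T_c\in\{0,\infty\}$, with an explicit criterion (Theorem 2.3). It reduces to Kakutani's condition when $\nu$ is uniformly separated, but not in general.
3. For almost every sample $\nu$ of the sine or Poisson process, every $T_c\in(0,\infty)$ occurs for some $\nu'$ (Theorem 2.6).

We make no assertion at $T=T_c$, and we give no general formula for $T_c$ when both configurations have unbounded local density.

**Remark 1.** The infinite Dyson model with deterministic initial data was constructed by Katori and Tanemura [11]. Assiotis and Li [1] extended the construction to Laguerre–Pólya data, and proved the Markov property for two classes of symmetric configurations. The existence statements used here are theirs. The closest result on absolute continuity that we know is Suzuki's dimension-free Harnack inequality [15]. It holds for almost every equilibrium configuration and involves an $\ell^2$ matching distance, so it corresponds to the sufficiency of Kakutani's condition. We know of no earlier necessary and sufficient condition. Any two measures on a filtered space have a separating time, which is in general random [6]. The point of Theorem 2.2 is that here it is deterministic.

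The main tool for singularity is an exactly unbiased estimator of smooth linear statistics of $\nu$ from the configuration at a single time. When the local density is bounded, its variance is bounded uniformly in the number of particles (Proposition 3.3). The estimator comes from the formula of Brézin and Hikami [5] with the sign of the variance reversed. Estimation of the initial density on the macroscopic scale was studied by another method in [12]. For equivalence we compare with matrix models, as in [4], after cutting the matrix into small blocks.

Section 2 fixes the setting and states the results, and Section 3 contains the proofs. Appendix A recalls the continuity of the process in its initial data. Appendix B expresses our criterion through local moments.

## 2 Preliminaries and Main Results

Let $\mathfrak M$ be the space of locally finite sums of delta measures on $\mathbb R$, with the vague topology. Multiple points are allowed. We write $\langle\xi,f\rangle=\int f\,d\xi$, $\xi\cap I$ for the restriction to $I$, $\xi^L=\xi\cap[-L,L]$, and $\tau_x\xi$ for the shift by $x$. Let $\mathfrak A$ be the set of $\nu\in\mathfrak M$ such that

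$$\nu([-L,L])=o(L^{3/2})\qquad\text{and}\qquad\lim_{L\to\infty}\int_{1<|u|\le L}\frac{\nu(du)}u\ \text{ exists in }\mathbb R.\tag{2.1}$$

Let $\mathcal H$ be the space of functions on the upper half-plane of the form

$$m(z)=\gamma+\int\Big(\frac1{u-z}-\frac u{1+u^2}\Big)\xi(du),\qquad\gamma\in\mathbb R,\quad\xi\in\mathfrak M,\quad\int\frac{\xi(du)}{1+u^2}<\infty,$$

with the topology of locally uniform convergence. The measure $\xi$ depends continuously on $m$. Let $\mathfrak M_*$ be the Borel set of those $\xi$ with $\int(1+u^2)^{-1}\xi(du)<\infty$ for which

$$m_\xi(z)=\lim_{n\to\infty}\int\Big(\frac1{u-z}-\frac u{u^2+n^2}\Big)\xi(du)\tag{2.2}$$

exists, $n$ running over the integers. Thus $m_\xi$ is the unique element of $\mathcal H$ with measure $\xi$ and $\operatorname{Re}m_\xi(in)\to0$. For finite $\xi$ it is the usual Stieltjes transform. These finite transforms are dense in $\mathcal H$, since a constant $\gamma\ne0$ is the limit of the transforms of $k\delta_{k/\gamma}$.

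For $\nu\in\mathfrak A$, the functions $m_{\nu^L}$ converge in $\mathcal H$, and summation by parts in (2.1) gives

$$\sup_L|\operatorname{Re}m_{\nu^L}(iy)|\to0,\qquad\sup_L\operatorname{Im}m_{\nu^L}(iy)=o(y^{1/2})\qquad(y\to\infty).\tag{2.3}$$

Hence $\nu\in\mathfrak M_*$ and $m_{\nu^L}\to m_\nu$.

The following is contained in [1, Theorem A]. A short proof is included in Appendix A.

**Proposition 2.1.** *There are laws $\mathbb Q^m$, $m\in\mathcal H$, on $\mathfrak M^{(0,\infty)}$ with the following properties.*

*(i) Their finite-dimensional distributions are weakly continuous in $m$, and $\mathbb Q^{m_\xi}=\mathbb P^\xi$ for finite $\xi$.*

*(ii) For $x,\gamma\in\mathbb R$, the law of $\Xi(s)$ under $\mathbb Q^{m(x+\cdot)-\gamma}$ is that of $\tau_{-(x-\gamma s)}\Xi(s)$ under $\mathbb Q^m$.*

For $\nu\in\mathfrak A$ put $\mathbb P^\nu=\mathbb Q^{m_\nu}$, and let $\mu^\nu_s$ be the law of $\Xi(s)$ under $\mathbb P^\nu$. By (1.3), $\mathbb P_{\nu^L}$ converges in finite-dimensional distributions to a law $\mathbb P_\nu$, for which (1.3) still holds. This is the infinite system with drift, defined as in [10].

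**Theorem 2.2.** *For any $\nu,\nu'\in\mathfrak A$ there is $T_c=T_c(\nu,\nu')\in[0,\infty]$ such that:*

*(i) if $0<T<T_c$, then $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ are mutually absolutely continuous on $\mathcal F_T$;*

*(ii) if $T_c<T<\infty$, then the laws of the single configuration $\Xi(T)$ under $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ are mutually singular.*

Put $B(\nu)=\sup_x\nu([x,x+1])$. Let $F$ be a primitive of $\nu-\nu'$, that is, the difference of the two counting functions. For $r>0$ define

$$D_r(\nu,\nu')=\inf_{c\in\mathbb R}\|p_r*F-c\|_{L^2(\mathbb R)}\in[0,\infty],\qquad D=D_1.$$

Our main theorem is the following.

**Theorem 2.3.** *Let $\nu,\nu'\in\mathfrak A$ and $B(\nu)<\infty$.*

*(i) If $D(\nu,\nu')<\infty$, then $T_c=\infty$. The density of $\mathbb P_{\nu'}$ with respect to $\mathbb P_\nu$ on $\mathcal F_T$ is a function of $\Xi(T)$, has finite moments of all orders, and tends to $1$ in $L^2(\mathbb P_\nu)$ as $T\to0$.*

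*(ii) If $D(\nu,\nu')=\infty$, then $T_c=0$.*

**Corollary 2.4.** *Let $\nu,\nu'\in\mathfrak A$, and suppose that $\inf_{j\ne k}|\nu_j-\nu_k|>0$. If the points of $\nu'$ can be matched bijectively with those of $\nu$ so that $\sum_j(\nu_j-\nu'_j)^2<\infty$, then $T_c=\infty$. Otherwise $T_c=0$.*

**Remark 2.** The separation hypothesis cannot be dropped. Let $\nu=2\nu_{\mathbb Z}$, with every integer doubly occupied, and let $\nu'=\sum_j(\delta_{j-a_j}+\delta_{j+a_j})$ with $0\le a_j\le1/4$. Theorem 2.3 and Lemma B.1 show that $T_c=\infty$ if and only if $\sum_ja_j^4<\infty$.

By (1.3), Theorem 2.3 has the following form for the process without drift.

**Corollary 2.5.** *Let $\nu,\nu'\in\mathfrak A$ and $B(\nu)<\infty$. If $D(\nu,\nu')<\infty$, the total variation distance between $\mu_s^\nu$ and $\mu_s^{\nu'}$ tends to $0$ as $s\to\infty$. Otherwise the two measures are mutually singular for every $s>0$.*

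For example, the Dyson models starting from $\mathbb Z$ and $\mathbb Z+\frac12$ both relax to the sine process [11], yet their laws stay mutually singular at all times. Likewise, the removal of one point from $\mathbb Z$ is never forgotten.

Call $\nu\in\mathfrak A$ *rich* if for every finite $\alpha\in\mathfrak M$ there are $x_k\to+\infty$ such that $\langle\tau_{-x_k}\nu,g\rangle\to\langle\alpha,g\rangle$ for all continuous $g$ with $g(u)=O(u^{-2})$ at infinity.

**Theorem 2.6.** *(i) If $\nu$ is rich, then for every $T_0\in(0,\infty)$ there is $\nu'\in\mathfrak A$ with $T_c(\nu,\nu')=T_0$.*

*(ii) Almost every sample of the sine process of density one, or of the Poisson process of density one, belongs to $\mathfrak A$ and is rich.*

## 3 Proofs of Theorems

We work with the Dyson model at time $s=1/T$. Let $H(s)$ be the standard Brownian motion on $N\times N$ Hermitian matrices with the Hilbert–Schmidt norm $\|\cdot\|$, so that $\mathbb E|H_{jk}(s)|^2=s$. If $\nu=\sum_{j=1}^N\delta_{a_j}$ and $A=\operatorname{diag}(a_j)$, then $\mathbb P^\nu$ is the law of the spectrum of $A+H(s)$ [8]. The letter $C$ denotes constants that may change from line to line.

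### 3.1 The critical time

We first show that the configuration at time $s$ determines the law of the future by a rule that does not involve $\nu$. The resolvent computation in the proof is standard [13].

**Lemma 3.1.** *Let $\nu\in\mathfrak A$ and $s>0$.*

*(i) We have $\mu_s^\nu(\mathfrak M_*)=1$. The law of $m_{\Xi(s)}\in\mathcal H$ under $\mathbb P^{\nu^L}$ converges weakly to its law under $\mathbb P^\nu$.*

*(ii) Put $M(z)=\mathbb E^\nu m_{\Xi(s)}(z)$, $y=\operatorname{Im}z>0$ and $\omega=z+sM(z)$. Then*

$$\mathbb E^\nu|m_{\Xi(s)}(z)-M(z)|^2\le sy^{-3}\operatorname{Im}M(z),\tag{3.1}$$

$$|M(z)-m_\nu(\omega)|\le s^{3/2}y^{-5/2}\operatorname{Im}M(z)\,\big(\operatorname{Im}m_\nu(\omega)\big)^{1/2}.\tag{3.2}$$

*(iii) Under $\mathbb P^\nu$, the conditional law of $(\Xi(s+t))_{t>0}$ given $\Xi(s)=\xi$ is $\mathbb Q^{m_\xi}$.*

*Proof.* First let $\nu$ be finite. Put $G=(A+H(s)-z)^{-1}$ and $m=\operatorname{Tr}G$, so that $\|G\|^2=\operatorname{Im}m/y$. The Gaussian Poincaré inequality gives $\mathbb E|m-M|^2\le s\mathbb E\|G^2\|^2$, and (3.1) follows. Gaussian integration by parts gives $\mathbb E[H(s)G]=-s\mathbb E[mG]$. Hence $(A-\omega)\mathbb EG=I+s\mathbb E[(m-M)G]$, and

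$$M-m_\nu(\omega)=s\,\mathbb E\big[(m-M)\operatorname{Tr}\big((A-\omega)^{-1}G\big)\big].$$

Since $\operatorname{Im}\omega\ge y$, we have $\|(A-\omega)^{-1}\|^2\le\operatorname{Im}m_\nu(\omega)/y$. The Cauchy–Schwarz inequality now gives (3.2).

Next let $\nu\in\mathfrak A$. On the disc $|w-iy|\le y/2$ we have $|m_{\nu^L}'(w)|\le4\operatorname{Im}m_{\nu^L}(iy)/y$. By (2.3),

$$\kappa(y):=\sup_L\sup_{|w-iy|\le y/2}|m_{\nu^L}(w)|=o(y^{1/2}).$$

Take $y$ so large that $s^{3/2}y^{-5/2}\kappa^{1/2}\le1/2$ and $2s\kappa<y/2$. The function $M_t=\mathbb E^{\nu^L}m_{\Xi(t)}(iy)$ is continuous in $t\in[0,s]$. Whenever $t|M_t|\le y/2$, (3.2) gives $|M_t|\le2\kappa$, and then $t|M_t|<y/2$. By continuity, $|M_s|\le2\kappa$. Consequently, uniformly in $L$,

$$|M_s-m_{\nu^L}(iy)|\le\frac{8s\kappa^2}y+\frac{2s^{3/2}\kappa^{3/2}}{y^{5/2}}=o(1),\qquad\operatorname{Var}m_{\Xi(s)}(iy)\le\frac{2s\kappa}{y^3}.\tag{3.3}$$

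Holomorphic functions on the upper half-plane with nonnegative imaginary part satisfy $|m(z)|\le C|m(iy)|$ locally uniformly in $z$. So the laws of $m_{\Xi(s)}$ under $\mathbb P^{\nu^L}$ are tight in the space of such functions, with bounded second moments at each $z$.

Let $m$ be a subsequential limit in law. Its Nevanlinna measure $\xi$ has law $\mu_s^\nu$, by Proposition 2.1. The variances in (3.3) are summable over integers $y$, so $m(in)-m_\nu(in)\to0$ almost surely. Thus the Nevanlinna representation of $m$ has no linear term, and $\operatorname{Re}m(in)\to0$. This means that $\xi\in\mathfrak M_*$ and $m=m_\xi$, which proves (i). The inequalities in (ii) pass to the limit.

Finally, let $g$ be bounded and continuous on $\mathfrak M$, and let $\Phi$ be a bounded continuous function of finitely many times. Then

$$\mathbb E^{\nu^L}[g(\Xi(s))\,\Phi(\Xi(s+\cdot))]=\mathbb E^{\nu^L}[g(\Xi(s))\,\mathbb Q^{m_{\Xi(s)}}(\Phi)].$$

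By (i) and Proposition 2.1 we may let $L\to\infty$, which gives (iii). ∎

*Proof of Theorem 2.2.* We use Borell's reverse hypercontractive inequality [3] in its two-function form. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho<1$, and $f,g\ge0$, then

$$\mathbb E[f(Z)g(Z')]\ge\|f\|_{1-\rho}\|g\|_{1-\rho}.$$

Let $s<s'$, and apply this to $H(s)/\sqrt s$ and $H(s')/\sqrt{s'}$, for which $\rho=\sqrt{s/s'}$. For finite $\nu$ and $f,g:\mathfrak M\to[0,1]$ we obtain

$$\mathbb E^\nu[f(\Xi(s))g(\Xi(s'))]\ge\big(\mu_s^\nu(f)\,\mu_{s'}^\nu(g)\big)^{1/(1-\rho)}.\tag{3.4}$$

For continuous $f,g$ this passes to all $\nu\in\mathfrak A$. It then extends to Borel $f,g$ by approximation in $L^1$.

Suppose that $\mu_{s'}^{\nu'}(U)=0<\mu^\nu_{s'}(U)$ for a Borel set $U$. Put

$$V=\{\xi\in\mathfrak M_*:\mathbb Q^{m_\xi}(\Xi(s'-s)\in U)=0\}.$$

By Lemma 3.1(iii), $\mu_s^{\nu'}(V)=1$ and $\mathbb P^\nu(\Xi(s)\in V,\ \Xi(s')\in U)=0$. By (3.4), $\mu_s^\nu(V)=0$, so $\mu_s^\nu\perp\mu_s^{\nu'}$. The same argument applies with $\nu$ and $\nu'$ exchanged. Hence, if the laws are not singular at time $s$, they are equivalent at every later time.

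Let $s_c\in[0,\infty]$ be the infimum of the times at which they are not singular, and put $T_c=1/s_c$. By (1.3), $\mathcal F_T$ corresponds to $\sigma(\Xi(s):s\ge1/T)$. By Lemma 3.1(iii), equivalence at time $1/T$ implies equivalence on this $\sigma$-field, with the same density. ∎

### 3.2 Absolute continuity

For an integer $q\ge2$, put $J_q(Q|P)=\int(dQ/dP)^q\,dP$ if $Q\ll P$, and $J_q(Q|P)=\infty$ otherwise. We use three standard properties. The quantity $J_q$ is multiplicative under products. It does not increase when a Markov kernel is applied to both measures. It is jointly lower semicontinuous under weak convergence.

**Lemma 3.2.** *(i) If $\alpha_b,\alpha_b'$, $1\le b\le k$, are finite configurations with $\alpha_b(\mathbb R)=\alpha'_b(\mathbb R)$, then*

$$J_q\big(\mu_s^{\sum\alpha_b'}\,\big|\,\mu_s^{\sum\alpha_b}\big)\le\prod_bJ_q\big(\mu_s^{\alpha'_b}\,\big|\,\mu_s^{\alpha_b}\big).$$

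*(ii) If $\alpha,\alpha'$ each consist of $n$ points in $[-2,2]$, then*

$$J_q(\mu_s^{\alpha'}|\mu_s^\alpha)\le1+C(n,q,s)\sum_{k=1}^n\langle\alpha-\alpha',u^k\rangle^2.$$

*Proof.* (i) Split $A+H(s)$ into its diagonal blocks, one for each $\alpha_b$, and the remaining part $W$. These are independent, and the law of $W$ is invariant under conjugation by block-diagonal unitary matrices. We may therefore diagonalize the blocks without changing the law of the spectrum. So $\mu_s^{\sum\alpha_b}$ is the image of $\bigotimes_b\mu_s^{\alpha_b}$ under a Markov kernel that depends only on $s$ and the block sizes.

(ii) Let $\alpha=\sum_j\delta_{a_j}$. Viewed as a function of a Hermitian matrix $X$, the density of $\mu_s^\alpha$ with respect to $\mu_s^{n\delta_0}$ is

$$\ell_a(X)=\int_{U(n)}\exp\Big(\frac1s\operatorname{Tr}(AUXU^*)-\frac1{2s}\sum_ja_j^2\Big)dU.\tag{3.5}$$

It is symmetric and entire in $a\in\mathbb C^n$. Hence it is an entire function of the power sums $\pi(a)=(\sum_ja_j^k)_{k=1}^n$. When $\pi(a)$ is bounded, so is $a$, and then $|\ell_a(X)|\le Ce^{C\|X\|}$. For $a,a'\in[-2,2]^n$, Cauchy's estimate in the variable $\pi$ and (3.5) give

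$$|\ell_{a'}-\ell_a|\le Ce^{C\|X\|}|\pi(a')-\pi(a)|,\qquad\ell_a\ge C^{-1}e^{-C\|X\|}.\tag{3.6}$$

Put $\Delta=\ell_{a'}/\ell_a-1$ and expand $\int(1+\Delta)^q\,d\mu_s^\alpha$. The linear term vanishes. By (3.6), the higher terms are $O(|\pi(a')-\pi(a)|^2)$. ∎

*Proof of Theorem 2.3(i).* If $p_1*F-c\in L^2$, then $p_2*(\nu-\nu')=p_1'*(p_1*F-c)$ is bounded. Hence $B(\nu')<\infty$, and Lemma B.1 applies. In its notation, there is $k$ such that $\nu$ and $\nu'$ have equally many points in $I=(c_{-k},c_k)$ and in each $I_b$ with $b\notin[-k,k)$. Moreover $\sum d_b^2<\infty$.

Apply Lemma 3.2(i) to the restrictions of $\nu,\nu'$ to $(c_{-L},c_L)$. These differ from $\nu^L,\nu'^L$ by boundedly many points near $\pm L$, so their Stieltjes transforms converge to $m_\nu,m_{\nu'}$. By lower semicontinuity,

$$J_q(\mu_s^{\nu'}|\mu_s^\nu)\le J_q(\mu_s^{\nu'\cap I}|\mu_s^{\nu\cap I})\prod_{b\notin[-k,k)}J_q(\mu_s^{\nu'\cap I_b}|\mu_s^{\nu\cap I_b}).\tag{3.7}$$

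Comparison of two Gaussian matrices bounds each factor by $\exp\{q(q-1)|a-a'|^2/2s\}$, where $a,a'$ list the points concerned. By Lemma 3.2(ii) and translation invariance, the $b$-th factor is also at most $1+Cd_b^2$. So (3.7) is finite for all $q$ and $s$, and the same holds with $\nu,\nu'$ exchanged.

By the Markov property each factor is nonincreasing in $s$, and it tends to $1$ as $s\to\infty$. By dominated convergence of the logarithms, so does the product. Lemma 3.1(iii) and (1.3) transfer these statements to $\mathcal F_T$. ∎

### 3.3 An unbiased estimator

**Proposition 3.3.** *Let $s>0$ and $r=1+4s$. For every real $f\in C_c^\infty(\mathbb R)$ there is a continuous function $S_f:\mathcal H\to\mathbb R$ such that, for all $\nu\in\mathfrak A$ with $B(\nu)\le B<\infty$,*

$$\mathbb E^\nu S_f(m_{\Xi(s)})=\langle\nu,p_r*f\rangle,\qquad\operatorname{Var}^\nu S_f(m_{\Xi(s)})\le C(B,s)\,\|f'\|_2^2.\tag{3.8}$$

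*Proof.* **Step 1: construction.** For $\xi=\sum_{j=1}^N\delta_{x_j}$ and $k\in\mathbb R$, put

$$R_\xi(z,w)=\frac1{w-z}\Big(\prod_j\frac{x_j-w}{x_j-z}-1\Big),\qquad Y_k(\xi)=\frac1{2\pi i}\oint e^{ikz}R_\xi(z,z-iks)\,dz,$$

where the contour encircles all the $x_j$. Taking as contour the boundary of the union of the unit discs around the $x_j$, we see that $|Y_k|\le C(N,s)\,e^{|k|}(1+|k|)^N$. For distinct $x_j$, the residue theorem gives

$$Y_k(\xi)\,h_N(x)=\sum_je^{ikx_j}\,h_N(x-iks\,\mathbf e_j),$$

where the $\mathbf e_j$ are the coordinate vectors.

Let $\nu=\sum_{j=1}^N\delta_{a_j}$ with distinct $a_j$, and let $x=a+\sqrt sZ$ with $Z$ standard Gaussian in $\mathbb R^N$. By the driftless form of (1.1), $\mathbb E^\nu\Phi(\Xi(s))=\mathbb E[\Phi(x)h_N(x)]/h_N(a)$ for bounded symmetric $\Phi$. In particular $\mathbb Eh_N(x)=h_N(a)$. For any polynomial $P$,

$$\mathbb E[e^{ikx_j}P(x)]=e^{ika_j-sk^2/2}\,\mathbb EP(x+iks\,\mathbf e_j).$$

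Combining these identities gives

$$\mathbb E^\nu Y_k(\Xi(s))=e^{-sk^2/2}\sum_je^{ika_j}.$$

By continuity this holds for all finite $\nu$.

Put $\theta=r-s$ and $\hat f(k)=\int f(x)e^{-ikx}dx$, and define

$$S_f(m_\xi)=\frac1{2\pi}\int\hat f(k)\,e^{-\theta k^2/2}\,Y_k(\xi)\,dk.$$

This is real, and it is bounded on $N$-point configurations for each $N$. For finite $\nu$ it has the mean stated in (3.8).

Now insert the definitions of $\hat f$ and $Y_k$, and shift the $k$-contour to $k=v+i(z-x)/\theta$, $v\in\mathbb R$. Then open the $z$-contour into the contour $\Gamma$ of Appendix A. We get

$$S_f(m_\xi)=\frac1{4\pi^2i}\int dx\,f(x)\int_\Gamma dz\int_{\mathbb R}dv\;e^{-(z-x)^2/2\theta-\theta v^2/2}\,R_\xi\Big(z,\ z+\frac s\theta(z-x)-isv\Big).$$

By Lemma A.1 and dominated convergence, the same formula with $R_m$ in place of $R_\xi$ defines a continuous function on $\mathcal H$.

**Step 2: the variance as a sum over multisets.** Let $\nu$ be finite with $B(\nu)\le B$. Put $\phi=p_r*f$ and $g=\phi'$, and regard $S_f$ as a function of a matrix through its spectrum. By Step 1 and unitary invariance, $\mathbb ES_f(X+H(s))=\operatorname{Tr}\phi(X)$ for every Hermitian $X$. Differentiating at $X=A$ gives the Hermite coefficients of $S_f(A+H(s))$. Parseval's identity then yields

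$$\operatorname{Var}S_f(A+H(s))=\sum_{n\ge1}s^n\|\Psi_n\|_*^2.\tag{3.9}$$

Here $\Psi_n(H)$ is the term of degree $n$ in the Taylor series of $\operatorname{Tr}\phi(A+H)$, and $\|\sum c_\lambda x^\lambda\|_*^2=\sum\lambda!\,|c_\lambda|^2$ in real orthonormal coordinates.

The norm $\|\cdot\|_*$ is the $L^2$ norm for the standard complex Gaussian measure, so it is invariant under complex unitary changes of variables. We may therefore compute it using the $N^2$ entries $H_{jk}$ as independent variables. The resolvent expansion gives

$$\Psi_n(H)=\frac1n\sum_{j_1,\dots,j_n}g[d]\,H_{j_1j_2}H_{j_2j_3}\cdots H_{j_nj_1},\qquad g[d]=\frac1{2\pi i}\oint\frac{g(z)\,dz}{\prod_j(z-a_j)^{d_j}},$$

where $d_j$ is the number of occurrences of $j$ in $(j_1,\dots,j_n)$.

Let $W_\lambda$ be the number of sequences that produce the monomial $\prod H_{jk}^{\lambda_{jk}}$. For these sequences $d_j=\sum_k\lambda_{jk}$. A sequence is determined by $j_1$ together with the ordered list of successors of each index. Hence $W_\lambda\le n\,d!/\lambda!$, in multi-index notation. The sum of $W_\lambda$ over all $\lambda$ with row sums $d$ is $n!/d!$. Therefore

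$$\|\Psi_n\|_*^2=\frac1{n^2}\sum_\lambda\lambda!\,W_\lambda^2\,|g[d]|^2\le(n-1)!\,\Sigma_n,\qquad\Sigma_n:=\sum_{|d|=n}|g[d]|^2.\tag{3.10}$$

**Step 3: bounds independent of $N$.** For $n=1$, the Sobolev inequality on unit intervals gives

$$\Sigma_1=\sum_jg(a_j)^2\le C(\|g\|_2^2+\|g'\|_2^2)\le C\|f'\|_2^2.$$

Let $n\ge2$ and $\eta\ge1$. Move the contour in $g[d]$ to the lines $\operatorname{Im}z=\pm\eta$. This gives

$$\Sigma_n\le\iint|g(x+i\eta)|\,|g(x'+i\eta)|\sum_{|d|=n}u^d\ dx\,dx',\qquad u_j=\frac1{|x+i\eta-a_j|\,|x'+i\eta-a_j|}\le\frac1{\eta^2}.$$

Since $B(\nu)\le B$, comparison with an integral gives

$$U:=\sum_ju_j\le\frac C\eta\,V\Big(\frac{x-x'}\eta\Big),\qquad V(t)=\int\frac{da}{|a+i|\,|a-t+i|}\le C\,\frac{\log(2+|t|)}{1+|t|}.$$

In particular $U\le C/\eta$ and $\int U^2dx=\int U^2dx'\le C$ after replacing $U$ by this upper bound. The generating function of the complete symmetric polynomials gives

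$$\sum_{|d|=n}u^d\le U^2\sum_{|d|=n-2}u^d\le U^2\Big(\frac2{\eta^2}\Big)^{n-2}\prod_j\Big(1-\frac{\eta^2u_j}2\Big)^{-1}\le U^2\Big(\frac2{\eta^2}\Big)^{n-2}e^{C\eta}.$$

Also $\|g(\cdot+i\eta)\|_2\le\|p_r(\cdot+i\eta)\|_1\|f'\|_2=e^{\eta^2/2r}\|f'\|_2$. By Young's inequality,

$$\Sigma_n\le C\,(2/\eta^2)^{n-2}\,e^{C\eta+\eta^2/r}\,\|f'\|_2^2.$$

Choose $\eta^2=nr$. Since $(n-1)!\,e^nn^{-n}\le e$ and $2s/r\le1/2$,

$$s^n(n-1)!\,\Sigma_n\le C\,n^2\,2^{-n}e^{C\sqrt n}\,\|f'\|_2^2,$$

with $C$ depending only on $B$ and $s$. Together with (3.9) and (3.10), this proves (3.8) for finite $\nu$.

For general $\nu$, apply this to $\nu^L$. By Lemma 3.1(i), $S_f(m_{\Xi(s)})$ converges in law as $L\to\infty$, and its second moments are bounded. So the means converge, and the variance bound is preserved by Fatou's lemma. ∎

### 3.4 Singularity

*Proof of Theorem 2.3(ii).* Fix $s>0$. We show that $\mu_s^\nu\perp\mu_s^{\nu'}$.

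**Case 1: $B(\nu')<\infty$.** Let $r=1+4s$. By Lemma B.1, $D_r(\nu,\nu')=\infty$. For $f\in C_c^\infty$,

$$\langle\nu-\nu',p_r*f\rangle=-\int f'\,(p_r*F)\,dx.$$

If this were bounded by $C\|f'\|_2$, the Riesz representation theorem would make $p_r*F$ a constant plus an $L^2$ function. So there are $f_k$ with $\|f_k'\|_2\le1$ and $\langle\nu-\nu',p_r*f_k\rangle\to\infty$. By Proposition 3.3, the statistics $\xi\mapsto S_{f_k}(m_\xi)$ have bounded variances under both measures, while the difference of their means diverges. Chebyshev's inequality gives singularity.

**Case 2: $B(\nu')=\infty$.** Let $M$ and $\widetilde M$ be the functions of Lemma 3.1(ii) for $\nu$ and $\nu'$. Since $B(\nu)<\infty$, there is $K$ with $\operatorname{Im}m_\nu\le K$ on $\{\operatorname{Im}z\ge1\}$. Fix $y\ge1$ with $s^{3/2}y^{-5/2}K^{1/2}\le1/2$. Then (3.2) gives $\operatorname{Im}M\le2K$ on the line $\operatorname{Im}z=y$.

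We claim that $\operatorname{Im}\widetilde M$ is unbounded on this line. Suppose that it is at most $K'$ there. Being the Poisson integral of a measure, it is then at most $K'$ above the line too. Hence, for $\operatorname{Im}z\ge y$,

$$|\widetilde M'(z)|\le\frac{\operatorname{Im}\widetilde M(z)}{\operatorname{Im}z}\le\frac{K'}{\operatorname{Im}z}.$$

Integration along the path $iy\to i|x|\to x+i|x|\to x+iy$ gives $\widetilde M(x+iy)=O(\log|x|)$. So the curve $\omega(x)=x+iy+s\widetilde M(x+iy)$ takes every real part, and it stays in the strip $y\le\operatorname{Im}\omega\le y+sK'$.

By (3.2), $v=\operatorname{Im}m_{\nu'}(\omega(x))$ satisfies $v\le K'+C\sqrt v$, so it is bounded in $x$. In the strip we have $\nu'([\operatorname{Re}\omega,\operatorname{Re}\omega+1])\le C\operatorname{Im}m_{\nu'}(\omega)$. This contradicts $B(\nu')=\infty$ and proves the claim.

Choose $z_k$ on the line with $\operatorname{Im}\widetilde M(z_k)\to\infty$. The nonnegative statistics $\operatorname{Im}m_\xi(z_k)$ have bounded means under $\mu_s^\nu$. By (3.1), they tend to infinity in probability under $\mu_s^{\nu'}$. This gives singularity. ∎

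*Proof of Corollary 2.4.* Each of the two conditions, $D<\infty$ and the existence of a square-summable matching, implies $B(\nu')<\infty$. So we may use Lemma B.1 and its notation.

Given a square-summable matching, all but finitely many matched pairs lie in a common $I_b$. Hence $\sum_b\sigma(I_b)=0$, and $d_b\le C\sum_{\nu_j\in I_b}|\nu_j-\nu_j'|$ for large $|b|$. Thus $D<\infty$.

Conversely, let $D<\infty$. For large $|b|$, the monic polynomials with zero sets $\nu\cap I_b$ and $\nu'\cap I_b$ have the same degree. By Newton's identities they differ by $O(d_b)$ on $[b-1,b+3]$. The zeros of the first are uniformly separated, so the second has a zero within $O(d_b)$ of each of them. The finitely many remaining points of $\nu$ and $\nu'$ are equal in number. This gives a square-summable matching, and Theorem 2.3 completes the proof. ∎

### 3.5 Finite critical times

Call $G(\xi)=\Phi(\langle\xi,\varphi_0\rangle,\dots,\langle\xi,\varphi_k\rangle)$ a *local function* if $\Phi$ is smooth, $\varphi_j\in C_c^\infty(\mathbb R)$, and both $G$ and

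$$|\nabla G|^2=\Big\langle\xi,\Big(\sum_j\partial_j\Phi\cdot\varphi_j'\Big)^2\Big\rangle$$

are bounded on $\mathfrak M$. Both functions are vaguely continuous. So the Gaussian Poincaré inequality for matrices passes to the limit and gives

$$\operatorname{Var}^\nu G(\Xi(s))\le s\,\mu_s^\nu(|\nabla G|^2),\qquad\nu\in\mathfrak A.\tag{3.11}$$

*Proof of Theorem 2.6(i).* Put $s_0=1/T_0$. We shall modify isolated clusters of $n$ points so that their first $n-1$ power sums are unchanged. The information carried by one such modification is proportional to $s^{-n}$ to leading order. We use enough clusters to make the total comparable to $\sum_n(s_0/s)^n$.

**Step 1: one cluster.** Fix $n\ge2$. Let $a,a'\in(-1,1)^n$ list the zeros of two monic polynomials that differ by a nonzero constant. Then $\pi(a)$ and $\pi(a')$ differ in the last coordinate only. Take $s=1$ in (3.5), and let $X$ be a standard Gaussian Hermitian matrix of size $n$. By (3.6),

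$$\varepsilon^{-n}(\ell_{\varepsilon a'}-\ell_{\varepsilon a})\to P\qquad(\varepsilon\to0),$$

with domination by $Ce^{C\|X\|}$. Here $P$ is the coefficient of $\varepsilon^n$ in $\ell_{\varepsilon a'}-\ell_{\varepsilon a}$.

The integrand of (3.5) is the generating function of the Hermite polynomials. So $P$ is a unitarily invariant polynomial in the $n$-th Hermite chaos. With $v_n=\mathbb EP^2$, it follows that $\mathbb E|\nabla P|^2=nv_n$. The difference $\mathbb E\operatorname{Tr}(A+X)^n-\operatorname{Tr}A^n$ is a symmetric polynomial in $a$ of degree less than $n$. Hence

$$\mathbb E[P\operatorname{Tr}X^n]=\sum_j(a_j'^{\,n}-a_j^n)\ne0,$$

and $v_n>0$.

Write $P=\widetilde P(\operatorname{Tr}X,\dots,\operatorname{Tr}X^n)$ with a polynomial $\widetilde P$. Take $\chi,\zeta\in C_c^\infty(\mathbb R;[0,1])$ with $\chi=1$ near $0$ and $\zeta=1$ on $[-1,n+1]$. Put $\varphi_k(u)=u^k\chi(u/L)^2$ and

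$$G(\xi)=\zeta(\langle\xi,\varphi_0\rangle)\,\widetilde P(\langle\xi,\varphi_1\rangle,\dots,\langle\xi,\varphi_n\rangle).$$

This is a local function, because $|\varphi_k|+\varphi_k'^2\le C\varphi_0$. As $L\to\infty$, $G$ and its gradient, evaluated on the spectrum of $X$, converge in $L^2$ to $P$ and its gradient. Fix $L$ with $\mathbb E[GP]>v_n/2$ and $\mathbb E|\nabla G|^2<2nv_n$.

Define

$$s_n=n^{-2/n}s_0,\qquad G_n(\xi)=v_n^{-1/2}G(s_n^{-1/2}\circ\xi),$$

$$\beta_n=\sum_j\delta_{\varepsilon_na_j},\qquad\beta_n'=\sum_j\delta_{\varepsilon_na_j'},\qquad w_n=v_n(\varepsilon_n^2/s_0)^n.$$

By Brownian scaling and dominated convergence, we can fix $\varepsilon_n\in(0,1)$ so small that $w_n\le1$ and

$$J_2(\mu_s^{\beta_n'}|\mu_s^{\beta_n})<1+2w_n(s_0/s)^n,\qquad s_0\le s\le2s_0,\tag{3.12}$$

$$\mu_{s_n}^{\beta_n'}(G_n)-\mu_{s_n}^{\beta_n}(G_n)>\frac n2\sqrt{w_n},\qquad s_n\,\mu_{s_n}^{\beta}(|\nabla G_n|^2)<2n\quad(\beta=\beta_n,\beta_n').\tag{3.13}$$

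By (3.5), $J_2$ is jointly continuous in $s$ and the points. So (3.12) persists when the points of $\beta_n$ are moved slightly. By Proposition 2.1, there are neighbourhoods $\mathcal U_n$ of $m_{\beta_n}$ and $\mathcal U_n'$ of $m_{\beta_n'}$ such that (3.13) persists for the time-$s_n$ laws of $\mathbb Q^m$ and $\mathbb Q^{\tilde m}$, for all $m\in\mathcal U_n$ and $\tilde m\in\mathcal U_n'$.

**Step 2: placing the clusters.** Let $x$ run along the sequence that richness provides for $\beta_n$. Eventually $(\tau_{-x}\nu)\cap[-1,1]$ has $n$ points, and it converges to $\beta_n$. With $\gamma(x)=\operatorname{Re}(m_\nu(x+i)-m_{\beta_n}(i))$, we also have $m_\nu(x+\cdot)-\gamma(x)\to m_{\beta_n}$ in $\mathcal H$.

Moreover $\gamma(x)=o(x)$. Indeed, $|m_\nu'(x+iy)|\le\int((u-x)^2+y^2)^{-1}\nu(du)$. This bound decreases in $y$, and its limit along the sequence is at most $n/y^2$. Hence $m_\nu(x+i)-m_\nu(x+ix)=o(x)$. Finally $m_\nu(x+ix)=o(x)$, because $m_\nu\in\mathcal H$.

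Put $k_n=\lceil1/w_n\rceil$, so that $1\le k_nw_n\le2$. Let $n(1)\le n(2)\le\cdots$ take each value $n\ge2$ exactly $k_n$ times. We choose $x_1<x_2<\cdots$ inductively, with $x_b$ in the sequence for $\beta_{n(b)}$, and set

$$\alpha_b=(\tau_{-x_b}\nu)\cap[-1,1],\qquad\gamma_b=\gamma(x_b),\qquad\nu'=\nu+\sum_b\tau_{x_b}(\beta'_{n(b)}-\alpha_b).$$

We require the following.

- (a) $x_b\ge2^bn(b)$, and $x_b\ge x_{b-1}+3$ for $b\ge2$.
- (b) $\alpha_b$ has $n(b)$ points, and (3.12) holds with $\alpha_b$ in place of $\beta_{n(b)}$.
- (c) With $y_b=x_b-\gamma_bs_{n(b)}$, the local functions $\xi\mapsto G_{n(b)}(\tau_{-y_b}\xi)$ depend on pairwise disjoint intervals.
- (d) $m_\nu(x_b+\cdot)-\gamma_b\in\mathcal U_{n(b)}$ and $m_{\nu'}(x_b+\cdot)-\gamma_b\in\mathcal U'_{n(b)}$.

Conditions (a), (b), (c) and the first half of (d) hold once $x_b$ is large enough. By (a) and (b), $\nu'\in\mathfrak A$.

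For the second half of (d), put $e_b=m_{\beta'_{n(b)}}-m_{\alpha_b}$, so that $|e_b(z)|\le4n(b)/|z|$ for $|z|\ge2$. Then

$$m_{\nu'}(x_b+z)-\gamma_b-m_{\beta'_{n(b)}}(z)=\big[m_\nu(x_b+z)-\gamma_b-m_{\alpha_b}(z)\big]+\sum_{j\ne b}e_j(z+x_b-x_j).$$

It suffices to make this smaller than a prescribed $\eta_b>0$ on a prescribed compact set. When choosing $x_b$, we make the bracket and the terms with $j<b$ total less than $\eta_b/2$. When later choosing $x_j$, $j>b$, we make the $j$-th term less than $2^{-j}\eta_b$. Only finitely many conditions arise at each step, so the choice is possible.

**Step 3: the critical time.** Apply Lemma 3.2(i) to $\nu^L$ and $\nu'^L$, with $L$ between the clusters and with the unchanged points forming one further block. By (b) and lower semicontinuity,

$$J_2(\mu_s^{\nu'}|\mu_s^\nu)\le\exp\Big(4\sum_n(s_0/s)^n\Big)<\infty,\qquad s_0<s\le2s_0.$$

Hence $T_c\ge T_0$.

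For the opposite inequality, consider at time $s_n$ the statistic $\sum_{b:\,n(b)=n}G_n(\tau_{-y_b}\xi)$. By (d), (3.13) and Proposition 2.1(ii), its means under $\mu_{s_n}^{\nu'}$ and $\mu_{s_n}^\nu$ differ by at least $k_nn\sqrt{w_n}/2$. By (c) and (3.11), both variances are at most $2nk_n$. The squared difference of the means is therefore at least $n/8$ times either variance. So the total variation distance between $\mu_{s_n}^\nu$ and $\mu_{s_n}^{\nu'}$ tends to its maximal value.

By Lemma 3.1(iii) this distance is nonincreasing in time, and $s_n\to s_0$. Hence $\mu_s^\nu\perp\mu_s^{\nu'}$ for every $s<s_0$, and $T_c\le T_0$. ∎

*Proof of Theorem 2.6(ii).* Both processes are mixing under translations, and the variance of the number of points in an interval is at most its length (see [14] for the sine process). Apply Chebyshev's inequality and the Borel–Cantelli lemma along $L=k^3$. Almost surely, $\nu([0,L])$ and $\nu([-L,0])$ are then $L+O(L^{0.9})$. Hence $\nu\in\mathfrak A$.

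Give configurations the separable metrizable topology of weak convergence of the finite measures $(1+u^2)^{-1}\xi(du)$. By the ergodic theorem, it suffices to show that every neighbourhood of every finite $\alpha$ has positive probability.

For large $L$, with positive probability,

$$\alpha(\mathbb R)\le\nu([-L,L])\le3L\qquad\text{and}\qquad\int_{|u|>L}u^{-2}\nu(du)\le8/L.$$

Condition on the configuration outside $[-L,L]$ and on the number of points inside. The inside points then have an almost everywhere positive joint density. This is clear for the Poisson process, and for the sine process it follows from [7, Theorem 1.1]. So with positive probability, $\alpha(\mathbb R)$ of them lie as close to $\alpha$ as we wish and the others lie in $[L/2,L]$. All points other than those approximating $\alpha$ then have total weight at most $20/L$, which is arbitrarily small. ∎

# Appendices

## A Continuity in the initial data

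Let $\Omega=\{z:\operatorname{Im}z\ge1+|\operatorname{Re}z|/2\}$. Let $\Gamma$ consist of $\partial\Omega$ and its mirror image in the real axis, oriented positively around that axis. On $\Gamma$ we have $\operatorname{Re}z^2\ge c|z|^2-C$ with $c>0$.

For $m\in\mathcal H$ with data $(\gamma,\xi)$, the function $E_m(z)=\exp(-\int_i^zm)$ extends to the entire function

$$E_m(z)=e^{-\gamma(z-i)}\prod_{u\in\xi}\frac{u-z}{u-i}\,e^{(z-i)u/(1+u^2)}.$$

Put $R_m(z,w)=(E_m(w)/E_m(z)-1)/(w-z)$. For finite $\xi$, $R_{m_\xi}$ is the function $R_\xi$ of Section 3.3. The next lemma is a version of [1, Proposition 3.3].

**Lemma A.1.** *If $m_k\to m$ in $\mathcal H$, then $R_{m_k}\to R_m$ pointwise on $\Gamma\times\mathbb C$. For every $\varepsilon>0$ there is $C$ such that $|R_{m_k}(z,w)|\le Ce^{\varepsilon(|z|^2+|w|^2)}$ on $\Gamma\times\mathbb C$ for all large $k$.*

*Proof.* For $z\in\Omega$ and real $u$ we have $|u-z|\ge c(|u|+|z|)$. Hence $|m_k'(z)|\le C\operatorname{Im}m_k(iy)/y$ for $z\in\Omega$ with $|z|\ge y$. This is less than $\varepsilon$ if first $y$ and then $k$ is taken large. Integrating twice from $i$ gives $|\log E_{m_k}(z)|\le\varepsilon|z|^2+C$ on $\Omega$.

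The modulus $|E_{m_k}(x+iy)|$ is even in $y$ and nondecreasing in $|y|$. So $|E_{m_k}(z)|^{-1}\le Ce^{\varepsilon|z|^2}$ on $\Gamma$, and $|E_{m_k}(w)|\le Ce^{2\varepsilon|w|^2}$ on $\mathbb C$. Vitali's theorem gives $E_{m_k}\to E_m$ on $\mathbb C$. Cauchy's estimate for $E_{m_k}'$ bounds the difference quotient $(E_{m_k}(w)-E_{m_k}(z))/(w-z)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

*Proof of Proposition 2.1.* By [11, Proposition 2.1], for finite $\xi$ and $m=m_\xi$, the process $\mathbb P^\xi$ is determinantal with kernel

$$\mathbb K^m(s,x;t,y)=\frac1{2\pi i}\int_\Gamma dz\,p_s(x-z)\int_{\mathbb R}dv\,p_t(v+iy)\,R_m(z,iv)-\mathbf 1(s>t)\,p_{s-t}(x-y).$$

By Lemma A.1, this expression is defined for all $m\in\mathcal H$ and is continuous in $m$, locally uniformly in $x,y$. Locally uniform convergence of kernels gives tightness. By Hadamard's inequality it also gives convergence of the Fredholm series for the multitime Laplace functionals. Since the finite transforms are dense in $\mathcal H$, this proves (i).

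For (ii), it suffices by density to take $m=m_\xi$ with $\xi$ finite and simple. Covariance under shifts is then clear. Subtracting $\gamma$ from $m$ multiplies $E_m$ by a constant times $e^{\gamma z}$. Evaluating the $z$-integral by residues and completing the squares gives

$$\mathbb K^{m-\gamma}(s,x;s,y)=e^{-\gamma(x-y)}\,\mathbb K^m(s,x-\gamma s;s,y-\gamma s).$$

The exponential factor cancels in determinants. ∎

## B The criterion in terms of local moments

Let $B(\nu),B(\nu')<\infty$ and $\sigma=\nu-\nu'$. By the pigeonhole principle, there are $\varrho>0$ and points $c_b\in[b,b+\frac12]$, $b\in\mathbb Z$, at distance at least $\varrho$ from the support of $\nu+\nu'$. Fix any such choice. Put $I_b=(c_b,c_{b+1})$, let $\sigma_b$ be the restriction of $\sigma$ to $I_b$, and fix an integer $n\ge\sup_b(\nu+\nu')(I_b)$. Define the bounded sequence

$$d_b=\max_{0\le k\le n}|\langle\sigma_b,(u-b)^k\rangle|.$$

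**Lemma B.1.** *For each $r>0$, $D_r(\nu,\nu')<\infty$ if and only if*

$$\sum_bd_b^2<\infty\qquad\text{and}\qquad\sum_b\sigma(I_b)=0.$$

The first condition forces all but finitely many of the integers $\sigma(I_b)$ to vanish, so the second sum is then finite.

*Proof.* Given a smooth $f$, consider its Newton interpolation polynomial at the points of the support of $\nu+\nu'$ in $I_b$. It has degree less than $n$, and its coefficients in powers of $u-b$ are at most $C\|f\|_{C^n(I_b)}$. Hence

$$|\langle\sigma_b,f\rangle|\le C\,d_b\,\|f\|_{C^n(I_b)}.\tag{B.1}$$

Suppose that $D_r<\infty$. Then $w:=p_{r+1}*\sigma=p_1'*(p_r*F-c)$ belongs to $L^2$. We show that $d\in\ell^2$.

For $0\le k\le n$, choose smooth functions $f_{b,k}$ supported in $I_b$ and equal to $(u-b)^k$ on $[c_b+\varrho,c_{b+1}-\varrho]$, with each derivative bounded uniformly in $b$. Let $\psi$ be a real even Schwartz function whose Fourier transform is compactly supported and equals $1$ near $0$. Put $\psi_K=K\psi(K\,\cdot)$. The functions $f_{b,k}(\cdot+b)$ form a bounded set in Schwartz space, so

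$$\|f_{b,k}-\psi_K*f_{b,k}\|_{C^n(I_j)}\le\frac{\varepsilon_K}{(1+|b-j|)^2},\qquad\varepsilon_K\to0\quad(K\to\infty).$$

Dividing Fourier transforms, we can write $\psi_K*f_{b,k}=p_{r+1}*g_{b,k}$ with $|g_{b,k}(x)|\le C_K(1+|x-b|)^{-2}$. Since $d_b=\max_k|\langle\sigma,f_{b,k}\rangle|$, (B.1) gives

$$d_b\le\lambda_b+C\varepsilon_K\sum_j\frac{d_j}{(1+|b-j|)^2},\qquad\lambda_b=C_K\int\frac{|w(x)|\,dx}{(1+|x-b|)^2}.$$

Here $\lambda\in\ell^2$, and $C$ does not depend on $K$. Fix $K$ so that the convolution kernel on the right has $\ell^1$ norm at most $1/2$. Because $d$ is bounded, we may iterate the inequality, and the remainder tends to zero. This gives $\|d\|_{\ell^2}\le2\|\lambda\|_{\ell^2}<\infty$.

It remains to show that, when $d\in\ell^2$, $D_r$ is finite exactly when $\sum_b\sigma(I_b)=0$. Choose $k$ such that $\sigma(I_b)=0$ for $b\notin[-k,k)$. For these $b$, the function $F_b(x)=\sigma_b((-\infty,x])$ is supported in $I_b$. Let $\Phi$ be a primitive of $p_r$. By (B.1),

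$$|p_r*F_b(x)|=\Big|\int\big(\Phi(x-u)-\Phi(x-b)\big)\sigma_b(du)\Big|\le C\,d_b\,e^{-|x-b|}.$$

So $\sum_{b\notin[-k,k)}p_r*F_b$ belongs to $L^2$. The remaining part of $F$ is constant to the left of $c_{-k}$ and constant to the right of $c_k$, and the two constants differ by $\sum_b\sigma(I_b)$. Its convolution with $p_r$ is a constant plus an $L^2$ function exactly when this difference vanishes. ∎
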